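\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\rmax}{r_{\max}}
\newcommand{\pref}{\pi_{\mathsf{ref}}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}

\title{Optimistic Exploration for Reinforcement Learning\\ with Human Feedback Needs a Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic algorithms for online reinforcement learning with human feedback (RLHF) train a sequence of checkpoints and ask an annotator to compare their answers. Li and Yan proposed comparing each checkpoint with its predecessor, obtained regret polynomial in the reward range $\rmax$ for multi-armed bandits, and asked for an extension to prompts. We show that this protocol fails under function approximation: with linear rewards, its regret can be linear over an exponentially long horizon. We then determine how much of its past an optimistic learner must keep. Suppose it holds $m$ checkpoints, each for at most $w$ rounds, and its optimizer maximizes the exploration bonus up to a factor of two. For horizons $T\le e^{c\rmax}$, its worst-case regret is at least
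$\min\{\rmax T,\ \rmax^{2}T/m+\rmax^{3/2}T/\sqrt{w}\}$
up to logarithmic factors. A simple replay scheme has an upper bound with the same two memory terms. With enough memory it achieves $\sqrt{T}$ regret for arbitrary prompt distributions and reward classes of bounded eluder dimension, with no term exponential in $\rmax$. In this model, $\sqrt{T}$ regret requires about $\sqrt{T}$ checkpoints, kept for a length of time comparable to the whole run, and that much memory suffices.
\end{abstract}

\section{Introduction}

Reinforcement learning with human feedback (RLHF) aligns a language model by learning from comparisons between pairs of answers \citep{christiano,ouyang}. In its online form, the learner decides which answers are compared. Labels are expensive and the answers cannot be enumerated, so one wants an exploration rule that only trains models and samples from them.

Optimism provides such a rule. The algorithms VPO \citep{cen}, XPO \citep{xie} and SELM \citep{selm} add an exploration bonus to the preference likelihood and sample from the resulting checkpoint. Their guarantees, however, are exponential in the reward range $\rmax$. One reason is \emph{saturation}: a comparison between answers of very different quality has an almost certain outcome, which says little about the size of the difference. \citet{liyan} traced the difficulty to the choice of the second answer. They used the previous checkpoint both to calibrate the bonus and to generate that answer, and obtained regret of order $T^{(\beta+1)/(\beta+2)}$ with polynomial dependence on the other parameters, where $\beta$ is the KL regularization coefficient. Their analysis has no prompts and scales with the number of answers. It leaves open the case relevant to language models, where the learner must generalize across prompts and answers.

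Other work addresses parts of this question. Logarithmic KL-regularized regret is known for numerical feedback \citep{zhao}, and for preference feedback with constants exponential in $1/\beta$ \citep{wang}. For unregularized dueling bandits with general function approximation, \citet{sicdb} remove the saturation factor from the leading term. \citet{chen} state a polynomial sample complexity for linear rewards and vanishing $\beta$, using one comparator that is refreshed occasionally; we return to it in Remark~\ref{rem:frozen}.

This paper shows that the decisive resource is the learner's memory of its own checkpoints. First, the algorithm of \citet{liyan}, run over a class of linear rewards with exact maximization, can have linear regret for an exponentially long time (Proposition~\ref{prop:exact}). Second, drawing the second answer from a random older checkpoint half of the time repairs it. This gives $\sqrt T$ regret, polynomial in $\rmax$, with prompts and general function approximation (Theorem~\ref{thm:upper} and Proposition~\ref{prop:pen}). Third, we find the price of a shorter memory, with upper and lower bounds that match in the number of checkpoints, their age, the horizon and the reward range (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

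Several ingredients have precedents. Comparing with the previous iterate appears in preferential Bayesian optimization \citep{xu}, and replaying earlier actions appears in the Doubler algorithm of \citet{ailon}. Our hard instance builds on the nearly orthogonal actions that \citet{dong} used for logistic bandits. The observation that, among many items, some have nearly equal values and are therefore informative to compare goes back at least to \citet{kane}. The main new step is a counting argument (Lemma~\ref{lem:upset}) that turns this observation into a regret bound although no prompt need ever recur.

\section{Model set-up}

\paragraph{Preliminaries.}
The prompt space $\mathcal X$ is countable and the answer space $\mathcal A$ is finite; neither size enters our main bound. Prompts are drawn independently from a distribution $\rho$. A policy maps prompts to distributions over answers, and the reference policy $\pref$ has full support. We write $\E_\pi$ for expectation over $x\sim\rho$ and $a\sim\pi(\cdot\mid x)$, and KL divergences between policies are averaged over $\rho$. The symbol $\lesssim$ hides universal constants and $\widetilde O$ hides logarithms. Throughout, $T\ge3$ and $\rmax\ge1$.

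\paragraph{Reward modeling.}
The learner knows a class $\cF$ of functions $r:\mathcal X\times\mathcal A\to[0,\rmax]$ containing the true reward $r^\star$. For a triple $z=(x,a,a')$, put $\Delta_r(z)=r(x,a)-r(x,a')$ and $\Delta^\star=\Delta_{r^\star}$. The annotator prefers $a$ to $a'$ with probability $\sigma(\Delta^\star(z))$, where $\sigma(y)=1/(1+e^{-y})$ \citep{bt}. A dataset $\cD$ with winners $a_+$ and losers $a_-$ has log-likelihood
\[
\ell(r,\cD)=\sum_{(x,a_+,a_-)\in\cD}\log\sigma\big(\Delta_r(x,a_+,a_-)\big).
\]

\paragraph{RL fine-tuning.}
Fix $\beta\ge0$ and let $J(\pi,r)=\E_\pi[r]-\beta\KL(\pi\|\pref)$. For $\beta>0$ its maximizer is $\pi_r\propto\pref\,e^{r/\beta}$; for $\beta=0$, let $\pi_r$ be a fixed greedy policy. The suboptimality of $\pi$ according to $r$ is
\[
\gap_r(\pi)=J(\pi_r,r)-J(\pi,r)\ge0 .
\]
For $\beta>0$ it equals $\beta\KL(\pi\|\pi_r)$. Both $\ell$ and $\gap$ can then be written in terms of $\pi_r$ alone, as in direct preference optimization \citep{dpo}.

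\paragraph{Online RLHF.}
In round $t$ the learner deploys a policy $\pi_t$, receives a prompt, and obtains one label for a pair of answers. As in \citet{liyan}, the regret is $\mathcal R(T)=\sum_{t=1}^T\gap_{r^\star}(\pi_t)$.

\paragraph{Function approximation.}
Three quantities describe the class. The first is the size $\mathcal N$ of a $(1/T)$-net of $\cF$ in the supremum norm.

The second is the eluder dimension \citep{russo} of the errors $g_r=\Delta_r-\Delta^\star$. Let $d\ge1$ bound the length of every sequence $z_1,z_2,\dots$ for which there are $\epsilon\ge1/T$ and $r_1,r_2,\ldots\in\cF$ with
\begin{equation}\label{eq:eluder}
|g_{r_i}(z_i)|>\epsilon\qquad\text{and}\qquad\sum_{j<i}g_{r_i}(z_j)^2\le\epsilon^2\qquad\text{for all }i .
\end{equation}
The sigmoid does not appear in this definition. If $r=\langle\theta,\phi\rangle$ with $\theta\in\mathbb R^p$, $\|\theta\|_2\le S$ and $\|\phi\|_2\le1$, then $d$ and $\log\mathcal N$ are $O(p\log(2+ST))$ \citep{russo}.

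The third measures how far below the best answer a policy samples, according to its own reward:
\begin{equation}\label{eq:Gamma}
u_r(x,a)=\max_{a'}r(x,a')-r(x,a),\qquad
\Gamma=\sup_{r\in\cF,\,x\in\mathcal X}\ \sum_a\pi_r(a\mid x)\,e^{u_r(x,a)} .
\end{equation}
It equals $1$ when $\beta=0$. Proposition~\ref{prop:Gamma} bounds it for $\beta\le1$, independently of $\rmax$.

\section{Online exploration with checkpoints}

The algorithm of \citet{liyan}, with its maximization restricted to $\cF$, makes the update
\begin{equation}\label{eq:LY}
r^{(t+1)}\in\arg\max_{r\in\cF}\ \ell(r,\cD^{(t)})+\alpha_t\,\gap_r(\pi^{(t)}),\qquad\pi^{(t+1)}=\pi_{r^{(t+1)}} .
\end{equation}
Their bonus $J^\star(r;\pi^{(t)})$ differs from $\gap_r(\pi^{(t)})$ by a term that does not depend on $r$. We call the policies $\pi^{(t)}$ \emph{checkpoints}, and the policy inside the bonus the \emph{calibration policy}. In round $t$ their algorithm deploys $\pi^{(t)}$ and compares its answer with one from $\pi^{(t-1)}$.

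\subsection{Inadequacy of recent checkpoints}

Suppose many reward models each promote a different bad answer. A saturated comparison can refute the model that promoted the answer, but leaves the other models untouched. To exploit their common linear structure, the learner has to compare two bad answers of similar quality. The next example can deny it that opportunity.

\begin{example}\label{ex}
Let $T$ exceed a sufficiently large universal constant, let $0\le\beta\le1/2$, and let $G,L\le T$ be positive integers with $\rmax\ge1600L\log T$. Put
\[
D=\frac{\rmax}4,\qquad N=GLT^2,\qquad\eta=T^{-4},\qquad\lambda=\frac1{16L},\qquad\zeta=\frac\lambda{32}.
\]
Prompts are uniform on $\{1,\dots,G\}$. The answers are $0,1,\dots,N$, with $\pref(0\mid x)=1-\eta$ and $\pref(j\mid x)=\eta/N$ for $j\ge1$. Give each $j\ge1$ a \emph{slot} $(x_j,l_j)\in\{1,\dots,G\}\times\{1,\dots,L\}$, running through all slots cyclically, and a \emph{depth} $c_j=D(1+l_j/L)$. Set $c_0=0$.

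Choose unit vectors $v_1,\dots,v_N$ with $|\langle v_i,v_j\rangle|\le\zeta$ for $i\ne j$. By Hoeffding's inequality, normalized random sign vectors in dimension $O(L^2\log T)$ will do. Let $\theta_i=v_i-\lambda v_{i-1}$, where indices in $\{1,\dots,N\}$ are cyclic. The class $\cF$ consists of $f_1,\dots,f_N$, where
\[
f_i(x,0)=0,\qquad f_i(x,j)=-c_j+(c_j+D)\,\mathbf 1\{x=x_j\}\,\langle\theta_i,v_j\rangle .
\]
Adding $5D/2$ places all rewards in $[0,\rmax]$; we omit this shift from the notation.
\end{example}

This class is linear in dimension $O(L^2\log T)$, with parameter norm $O(\rmax)$ and $|\cF|\le T^4$. It has $\Gamma\le2$ by Lemma~\ref{lem:ex}. The model $f_i$ says that answer $i$ is best on prompt $x_i$ and that answer $0$ is best elsewhere. The following result is proved in Appendix~\ref{app:exact}.

\begin{prop}\label{prop:exact}
In Example~\ref{ex}, suppose $GL\ge m$. Run \eqref{eq:LY} from $\pi^{(0)}=\pi^{(1)}=\pref$ with any $\alpha_t\ge1$. In each round, draw the two answers from any two policies among $\pref$ and the $m$ most recent checkpoints. Then for some $r^\star\in\cF$, with probability $1-O(1/T)$,
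\[
\gap_{r^\star}(\pi^{(t)})\ge\frac{\rmax}{8G}\qquad\text{for all }t\le T .
\]
\end{prop}

The protocol of \citet{liyan} has $m=2$. Taking $G=1$ and $L=2$ gives regret at least $\rmax T/8$ for $T$ as large as $\exp(\rmax/3200)$, with a single prompt and dimension $O(\log T)$. This does not contradict their theorem, since there are more than $T$ answers.

\begin{remark}\label{rem:frozen}
Freezing the comparator does not help. Take $G=L=1$ and always let the second answer be $0$. Every nonzero answer except the optimal one loses with probability at least $1-\eta$. If $r^\star$ is uniform on $\cF$, no algorithm finds the optimal answer in $T$ comparisons with probability above $O(1/T)$. This is the obstruction of \citet{dong}. It means that a polynomial win-rate guarantee against an arbitrary frozen comparator, such as the one stated for the subroutine POPO of \citet{chen}, needs a hypothesis beyond linearity of the reward.
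\end{remark}

\subsection{Our approach: replaying old checkpoints}

We work with the constrained form of \eqref{eq:LY} and allow it to be solved coarsely. The penalized form is treated in Proposition~\ref{prop:pen}.

\begin{definition}\label{def:oracle}
Given data $\cD$ and $B\ge1$, call $r\in\cF$ \emph{plausible} if $\ell(r,\cD)\ge\sup_{r'\in\cF}\ell(r',\cD)-B$. A \emph{challenger} to a policy $\pi$ is a plausible $r$ such that $\gap_r(\pi)\ge\frac12\gap_{r'}(\pi)$ for every plausible $r'$. An \emph{optimizer} is any rule, possibly depending on the history, that returns a challenger and its checkpoint $\pi_r$.
\end{definition}

Algorithm~\ref{alg} uses each checkpoint for a batch of $n$ rounds. Half of the comparisons are with the previous checkpoint, and the rest are with a random stored one. On any prompt there are only about $\rmax$ reward levels of unit width. If many stored checkpoints give bad answers there, some of those answers share a level, and replay compares them.

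\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{Input:} number of checkpoints $m\ge2$, batch size $n$, threshold $B$.\;
Set $\cD^{(0)}=\varnothing$. Let $r^{(0)}$ be a challenger to $\pref$, and put $\pi^{(0)}=\pi_{r^{(0)}}$.\;
\For{$k=1$ \KwTo $K=\lceil T/n\rceil$}{
Let $r^{(k)}$ be a challenger to $\pi^{(k-1)}$ given $\cD^{(k-1)}$, and put $\pi^{(k)}=\pi_{r^{(k)}}$.\;
\For{$n$ rounds, stopping after round $T$}{
With probability $1/2$ set $j=1$; otherwise draw $j$ uniformly from $\{1,\dots,m-1\}$. If $j>k$, reset $j=1$.\;
Deploy $\pi^{(k)}$. Draw $x\sim\rho$, $a\sim\pi^{(k)}(\cdot\mid x)$ and $a'\sim\pi^{(k-j)}(\cdot\mid x)$, and obtain a label.\;}
Add the new labels to $\cD^{(k-1)}$ to form $\cD^{(k)}$.\;}
\caption{Optimistic exploration with checkpoint replay.\label{alg}}
\end{algorithm}

\section{Theoretical results}

Algorithm~\ref{alg} holds $m$ checkpoints, each for at most $w=mn$ rounds. Its guarantee is proved in Section~\ref{sec:proof}.

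\begin{theorem}\label{thm:upper}
Let $B=2\log(\mathcal N/\delta)+4$ and $w=mn\le T$. For every optimizer, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\mathcal R(T)\lesssim\bigg[\frac{\rmax^2T}{m}+\rmax^{3/2}\,T\sqrt{\frac{\Gamma B}{w}}
+\rmax\sqrt{(\rmax+\Gamma)\,dBT}+\rmax\,dn\bigg]\log T .
\end{equation}
\end{theorem}

With full memory, that is $n=1$ and $m=T$, the bound becomes
\begin{equation}\label{eq:full}
\mathcal R(T)\lesssim\sqrt{\rmax^3\,\Gamma\,dBT}\,\log T .
\end{equation}
(If $\rmax$ or $d$ exceeds $T$, this follows from the trivial bound $2\rmax T$.) For linear rewards in dimension $p$, it reads $\widetilde O(p\,\rmax^{3/2}\sqrt{\Gamma T})$. The choice $m=n=\lfloor\sqrt T\rfloor$ also gives $\sqrt T$ regret with polynomial constants, and trains only $O(\sqrt T)$ checkpoints. When $w\le T/d$, the first two terms of \eqref{eq:main} dominate the last two.

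Those two terms cannot be improved by a better choice of calibration policies, comparisons, or checkpoints to keep.

\begin{definition}\label{def:memory}
A \emph{learner with memory $(m,w)$} may call the optimizer on its current data any number of times, with any calibration policy and any $B\ge1$. It holds at most $m$ of the returned checkpoints at a time, each for at most $w$ rounds. After seeing the prompt of a round, it picks two policies among $\pref$ and the checkpoints it holds, and submits a fresh answer from each. It may deploy any policy.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $T$ exceed a sufficiently large universal constant, and let $\rmax\ge1600\log T$, $0\le\beta\le1/2$, $m\ge1$ and $1\le w\le T$. There is an optimizer and a linear class of dimension $O(\rmax^2)$, with $|\cF|\le T^4$ and $\Gamma\le2$, for which the following holds. For every learner with memory $(m,w)$ there is $r^\star\in\cF$ such that, with probability $1-O(1/T)$,
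\[
\mathcal R(T)\gtrsim\frac1{\log^2T}\,\min\bigg\{\rmax T,\ \frac{\rmax^2T}{m}+\frac{\rmax^{3/2}T}{\sqrt w}\bigg\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. On these instances $\Gamma B=O(\log T)$ for $\delta=1/T$. The two theorems therefore agree up to logarithms when $2\le m\le w\le T/d$, and up to a further factor $d$ for larger $w$. Taking $\rmax$ of order $\log T$ shows that any guarantee of the form $\mathsf{poly}(\rmax,d,B,\Gamma,\log T)\sqrt T$ requires
\[
m\ge\sqrt T/\mathsf{polylog}(T)\qquad\text{and}\qquad w\ge T/\mathsf{polylog}(T).
\]

\begin{remark}
Theorem~\ref{thm:lower} concerns learners whose answers come from optimistic checkpoints, and its optimizer uses the factor of two adversarially. Proposition~\ref{prop:exact} shows that for sliding windows the $1/m$ term persists under exact maximization. Neither result restricts a learner that searches the answer space for informative pairs.
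\end{remark}

We next relate $\Gamma$ to familiar conditions. The remaining two propositions are proved in Appendix~\ref{app:props}.

\begin{prop}\label{prop:Gamma}
Let $0<\beta\le1$, and fix $r$ and $x$. The sum in \eqref{eq:Gamma} is at most $C^\beta$ if $\pi_r\le C\pref$. It is at most $\tau+(\kappa|\mathcal A|)^\beta$ if $r(x,a)-r(x,a')\ge\log\tau$ implies $\pref(a'\mid x)\le\kappa\,\pref(a\mid x)$.
\end{prop}

The second condition is Assumption~1 of \citet{liyan}. If a bound on the sum is known for $r^\star$ only, one can discard the members of $\cF$ that violate it. In their bandit model, with $\tau$ and $\kappa$ known, \eqref{eq:full} then gives $\widetilde O\big(|\mathcal A|\,\rmax^{3/2}\sqrt{(\tau+(\kappa|\mathcal A|)^\beta)T}\big)$. So the slowdown in $T$ that they conjectured does not occur for $\beta\le1$.

Finally, their update can be kept exactly as it is, with only the second answer changed.

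\begin{prop}\label{prop:pen}
Let $B$ be as in Theorem~\ref{thm:upper}. Starting from any $r^{(0)}\in\cF$ and $\pi^{(0)}=\pi_{r^{(0)}}$, run \eqref{eq:LY} with $\alpha_t\equiv\alpha=\sqrt{BT/(\rmax^3\Gamma d)}$, assuming its maxima are attained. For $t\ge1$, put $\gamma_t=\gap_{r^{(t)}}(\pi^{(t-1)})$ and call $\lceil\log_2(1+\alpha\gamma_t/B)\rceil$ the \emph{tier} of checkpoint $t$. In round $t$, compare $\pi^{(t)}$ with $\pi^{(t-1)}$ with probability $1/2$. Otherwise compare it with a uniformly random earlier checkpoint of the same tier, or with $\pi^{(t-1)}$ if there is none. With probability at least $1-\delta$,
\[
\mathcal R(T)\lesssim\sqrt{\rmax^3\,\Gamma\,dBT}\,\log^3T .
\]
\end{prop}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

Let $P_{k,i}$ be the law of $(x,a,a')$ when $x\sim\rho$ and, independently given $x$, $a\sim\pi^{(k)}$ and $a'\sim\pi^{(i)}$. Let $\mu_k$ be the conditional law of a triple in batch $k$ given the past, and write $\mu(h)$ for the integral of $h$ against $\mu$. The sampling rule ensures
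\begin{equation}\label{eq:lag}
\mu_k\ge\tfrac12P_{k,k-1}.
\end{equation}
Lemmas~\ref{lem:step}--\ref{lem:upset} hold for any adaptively chosen $r^{(k)}\in\cF$ and any sampling rule satisfying \eqref{eq:lag}. Except in Lemma~\ref{lem:mle}, we fix the realized models and take expectations over fresh draws.

\subsection{Step 1: decomposing the regret}

For any $r,r'\in\cF$, the KL terms cancel in the sum
\begin{equation}\label{eq:swap}
\gap_{r'}(\pi_r)+\gap_r(\pi_{r'})=\E_{\pi_{r'}}[r'-r]-\E_{\pi_r}[r'-r].
\end{equation}
In particular each of these gaps is at most $2\rmax$. We may therefore assume $\Gamma\le T$, since otherwise our bounds are trivial.

Abbreviate $g_k=g_{r^{(k)}}$, $\bar g_k=\min\{1,g_k^2\}$ and $u_k=u_{r^{(k)}}$. For $1\le k<K$ we measure the failure of $r^{(k)}$ in two ways. The first is its error on the next two batches, with saturated pairs discounted:
\[
\varepsilon_k^2=\nu_k(\bar g_k)+\nu_{k+1}(\bar g_k),\qquad\text{where}\quad\nu_k(z)=e^{-|\Delta^\star(z)|}\mu_k(z).
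\]
For the second, draw one prompt $x\sim\rho$. Given $x$, draw all of the answers
\[
a_k\sim\pi^{(k)}(\cdot\mid x),\qquad a_k'\sim\tfrac12\big(\pi^{(k-1)}+\pi^{(k+1)}\big)(\cdot\mid x),\qquad1\le k<K,
\]
independently, and put $U_k=u_k(x,a_k)$. Say that $k$ is an \emph{upset} if
\[
r^\star(x,a_k')-r^\star(x,a_k)>U_k+4 ,
\]
and let $p_k$ be the probability of this event. In an upset, $a_k$ is much worse than the model that generated it believes possible.

\begin{lemma}\label{lem:step}
For $1\le k\le K-2$,
\[
\gap_{r^{(k+1)}}(\pi^{(k)})\lesssim\rmax(p_k+p_{k+1})+\rmax\sqrt\Gamma\,(\varepsilon_k+\varepsilon_{k+1}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:swap}, the left side is at most $\E[g_{k+1}(z)-g_k(z)]$ with $z=(x,a,a')\sim P_{k+1,k}$. Let $\mathcal E$ be the event
\[
-u_{k+1}(x,a)-4\le\Delta^\star(z)\le u_k(x,a')+4 .
\]
Its complement has probability at most $2p_{k+1}+2p_k$, and the integrand never exceeds $2\rmax$. On $\mathcal E$ we have $e^{|\Delta^\star|}\le e^4(e^{u_{k+1}(x,a)}+e^{u_k(x,a')})$, so $\E[e^{|\Delta^\star|}\mathbf 1_{\mathcal E}]\le2e^4\Gamma$. For $j\in\{k,k+1\}$, the bound $|g_j|\le2\rmax\sqrt{\bar g_j}$, the Cauchy--Schwarz inequality and \eqref{eq:lag} give
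\[
\E\big[|g_j|\mathbf 1_{\mathcal E}\big]\le2\rmax\sqrt{2e^4\Gamma}\,\sqrt{2\nu_{k+1}(\bar g_j)}\lesssim\rmax\sqrt\Gamma\,\varepsilon_j .\qedhere
\]
\end{proof}

\subsection{Step 2: controlling the likelihood}

Define the squared Hellinger distance between two label distributions by
\[
\mathsf H(y,y')=1-\sqrt{\sigma(y)\sigma(y')}-\sqrt{\sigma(-y)\sigma(-y')},
\]
and put $h_r(z)=\mathsf H(\Delta_r(z),\Delta^\star(z))$ and $h_k=h_{r^{(k)}}$. These functions are symmetric in the two answers. The next lemma is standard \citep[see, e.g.,][]{tzhang}; a proof is in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:mle}
With probability at least $1-\delta$, for all $r\in\cF$ and $0\le k<K$,
\[
\ell(r,\cD^{(k)})-\ell(r^\star,\cD^{(k)})\le B-2n\sum_{i=1}^k\mu_i(h_r).
\]
\end{lemma}

For $\xi\ge1/T$, call a set $I\subseteq\{1,\dots,K-1\}$ \emph{$\xi$-accurate} if
\begin{equation}\label{eq:acc}
\sum_{i=1}^{k-1}\mu_i(h_k)\le\xi\qquad\text{for all }k\in I .
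\end{equation}

\subsection{Step 3: bounding errors on unsaturated pairs}

The eluder dimension controls the errors $\varepsilon_k$, as we show in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:reg}
Every $\xi$-accurate set $I$ has a subset $I'$ with $|I\setminus I'|\lesssim d\log T$ and $\sum_{k\in I'}\varepsilon_k^2\lesssim d\,\xi\log T$.
\end{lemma}

\subsection{Step 4: counting upsets}

Upsets can occur on saturated pairs, where Lemma~\ref{lem:reg} says nothing. We bound their number by counting \emph{pairs} of upsets. This is the only step that uses replay.

\begin{lemma}\label{lem:upset}
Let $I$ be $\xi$-accurate, and suppose that for some $M\ge1$,
\begin{equation}\label{eq:replay}
\mu_k\ge\frac1{2M}\sum_{i\in I,\ i<k}P_{k,i}\qquad\text{for all }k\in I .
\end{equation}
Then, with $Q=6\rmax\log T$,
\[
\sum_{k\in I}p_k\lesssim Q+\sqrt{Q\Big(M\sum_{k\in I}\varepsilon_k^2+|I|\,\Gamma\xi\Big)} .
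\]
\end{lemma}

\begin{proof}
Let $S$ be the number of upsets $k\in I$ with $U_k\le2\log T$. By \eqref{eq:Gamma} and Markov's inequality, $U_k>2\log T$ has probability at most $\Gamma/T^2\le1/T$. Hence $\sum_{k\in I}p_k\le\E S+1$.

Give each upset counted by $S$ the \emph{type} $(\lfloor r^\star(x,a_k)\rfloor,\lfloor U_k\rfloor)$. There are at most $(\rmax+1)(2\log T+1)\le Q$ types. Let $X$ be the number of pairs $(i,k)$ of counted upsets with the same type and $i\le k-2$. By the Cauchy--Schwarz inequality, at least $S^2/Q$ ordered pairs have the same type, and at most $3S$ of them have $|i-k|\le1$. Thus $S^2\le Q(3S+2X)$. Taking expectations and solving the quadratic inequality yields
\begin{equation}\label{eq:birthday}
\E S\le3Q+\sqrt{2Q\,\E X}.
\end{equation}

Consider a pair $(i,k)$ counted by $X$. Put $l=\lfloor U_i\rfloor=\lfloor U_k\rfloor$ and $z_{ki}=(x,a_k,a_i)$, and note that $|\Delta^\star(z_{ki})|<1$. There are two cases.

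If $|g_k(z_{ki})|>1$, then $e^{-|\Delta^\star(z_{ki})|}\bar g_k(z_{ki})\ge1/e$.

Otherwise $\Delta_{r^{(k)}}(z_{ki})\le2$. By the definition of $U_k$,
\[
r^{(k)}(x,a_i)\ge r^{(k)}(x,a_k)-2\ge r^{(k)}(x,a_i')-U_k-2 .
\]
So $\Delta_{r^{(k)}}(x,a_i,a_i')\ge-l-3$. Since $i$ is an upset, $\Delta^\star(x,a_i,a_i')<-l-4$. Lemma~\ref{lem:hell}, with the intermediate point $-l-3$, gives $110\,h_k(x,a_i,a_i')\ge e^{-l-3}\ge e^{-U_k-3}$.

Combining the cases,
\[
X\le\sum_{i,k\in I:\ i\le k-2}\Big[e\cdot e^{-|\Delta^\star(z_{ki})|}\,\bar g_k(z_{ki})+110e^3\,e^{U_k}\,h_k(x,a_i,a_i')\Big].
\]
Fix $k$. Since $z_{ki}\sim P_{k,i}$, condition \eqref{eq:replay} bounds the expected sum over $i$ of the first term by $2eM\varepsilon_k^2$. Given $x$, the variable $U_k$ is independent of $(a_i,a_i')$. By \eqref{eq:Gamma}, \eqref{eq:lag} and the symmetry of $h_k$,
\[
\E\big[e^{U_k}h_k(x,a_i,a_i')\big]\le\tfrac12\Gamma\big[P_{i,i-1}(h_k)+P_{i+1,i}(h_k)\big]\le\Gamma\big[\mu_i(h_k)+\mu_{i+1}(h_k)\big].
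\]
By \eqref{eq:acc}, these terms sum over $i\le k-2$ to at most $2\Gamma\xi$. Hence $\E X\lesssim M\sum_{k\in I}\varepsilon_k^2+|I|\Gamma\xi$, and \eqref{eq:birthday} completes the proof.
\end{proof}

\subsection{Step 5: putting the bounds together}

Work on the event of Lemma~\ref{lem:mle}. Then $r^\star$ is always plausible, so Definition~\ref{def:oracle} gives
\begin{equation}\label{eq:opt}
\gap_{r^\star}(\pi^{(k)})\le2\,\gap_{r^{(k+1)}}(\pi^{(k)})\qquad(k<K).
\end{equation}
Also $\ell(r^{(k)},\cD^{(k-1)})\ge\ell(r^\star,\cD^{(k-1)})-B$, so $\{1,\dots,K-1\}$ is $\xi$-accurate with $\xi=B/n$. Let $I'$ be its subset from Lemma~\ref{lem:reg}.

For all but $O(d\log T)$ batches $k$, both $k$ and $k+1$ lie in $I'$. Apply \eqref{eq:opt} and Lemma~\ref{lem:step} to these batches, and the bound $2\rmax$ to the others:
\begin{equation}\label{eq:sum}
\mathcal R(T)\lesssim n\,\rmax\Big[d\log T+\sum_{k\in I'}p_k+\sqrt\Gamma\sum_{k\in I'}\varepsilon_k\Big].
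\end{equation}
By Lemma~\ref{lem:reg}, $\sum_{k\in I'}\varepsilon_k\lesssim\sqrt{Kd\,\xi\log T}$.

Split $\{1,\dots,K-1\}$ into intervals of at most $m$ indices. Since $m\le K$, at most $2K/m$ intervals are needed. The intersection of $I'$ with each interval satisfies \eqref{eq:replay} with $M=m$. Lemma~\ref{lem:upset} and the Cauchy--Schwarz inequality over intervals give
\[
\sum_{k\in I'}p_k\lesssim\frac{QK}m+\sqrt{QKd\,\xi\log T}+K\sqrt{\frac{Q\Gamma\xi}{m}} .
\]
Substituting into \eqref{eq:sum}, with $nK\le2T$, $\xi=B/n$ and $Q=6\rmax\log T$, proves \eqref{eq:main}.\qed

\section{Discussion}

In the bandit model, comparing consecutive checkpoints is enough because there are few answers to refute. With function approximation, an optimistic learner must also compare its mistakes with one another, and those mistakes can be far apart in time. Theorems~\ref{thm:upper} and~\ref{thm:lower} quantify this: for average regret $\epsilon$, the number of checkpoints must scale as $1/\epsilon$ and their age as $1/\epsilon^2$.

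Three questions remain. Our proof uses independent prompts, and we do not know whether replay helps with adversarial ones. The lower bound does not cover learners that cache answers or choose their prompts. Finally, we treat the optimizer as given, as earlier optimistic methods do. Its objective is not concave, and \citet{foster} give evidence that exploration through training alone is computationally hard in general. It would be useful to identify classes for which the factor-two guarantee of Definition~\ref{def:oracle} can be met efficiently.

\appendix

\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

\subsection{Properties of Example~\ref{ex}}

The choice of the vectors gives
\begin{equation}\label{eq:inner}
|\langle\theta_i,v_i\rangle-1|\le\lambda\zeta,\qquad
|\langle\theta_i,v_{i-1}\rangle+\lambda|\le\zeta,\qquad
|\langle\theta_i,v_j\rangle|\le2\zeta\quad(j\ne i,i-1).
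\end{equation}
In particular $|\langle\theta_i,v_j\rangle|\le1/(15L)$ for $j\ne i$. Since $D\le c_j\le2D$ for $j\ge1$,
\begin{equation}\label{eq:values}
|f_i(x_i,i)-D|\le3\lambda\zeta D,\qquad
|f_i(x,j)+c_j|\le\min\Big\{\frac D{5L},\,0.15\,c_j\Big\}\quad\text{for }(x,j)\ne(x_i,i).
\end{equation}
The \emph{nominal answer} of $\pi_{f_i}$ is $i$ on prompt $x_i$ and $0$ elsewhere. That of $\pref$ is $0$. Of two answers with different depths, the \emph{nominal winner} is the one of smaller depth.

\begin{lemma}\label{lem:ex}
In Example~\ref{ex}, the following hold.
\begin{enumerate}
\item[(a)] On every prompt, $\pref$ and each $\pi_{f_i}$ give their nominal answer with probability at least $1-\eta$. Moreover $\Gamma\le2$.
\item[(b)] If two answers other than $i$ have different depths, then under $f_i$ the nominal winner wins with log-probability at least $-\eta$.
\item[(c)] There is $V\in[0.99D/G,\,D/G]$ with $|J(\pi_{f_i},f_i)-V|\le\zeta D/G$ for all $i$.
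\item[(d)] For every policy $\pi$, all but at most $11$ indices $i$ satisfy both $\gap_{f_i}(\pi)\ge D/(2G)$ and $\gap_{f_i}(\pi)\ge\frac12\max_j\gap_{f_j}(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that $D/L\ge400\log T$ and $N\le T^4$.

(a) The claim for $\pref$ and the case $\beta=0$ are immediate. By \eqref{eq:values}, every non-nominal answer has $u_{f_i}\ge D/2$. Ratios of reference probabilities are at most $N/\eta$, and $1/\beta-1\ge1$. So the non-nominal answers contribute at most $(N^2/\eta)e^{-D/2}\le\eta$ to the sum in \eqref{eq:Gamma}. This also bounds their total probability.

(b) By \eqref{eq:values} the nominal winner leads by at least $D/(2L)$, and $\log\sigma(y)\ge-e^{-y}$.

(c) Put $V=(D-\beta\log(N/\eta))/G$. The optimal value on a prompt $x$ with nominal answer $a$ is
\[
f_i(x,a)+\beta\log\pref(a\mid x)-\beta\log\pi_{f_i}(a\mid x).
\]
By (a), this is within $\eta$ of $0$ if $x\ne x_i$, and within $3\lambda\zeta D+\eta$ of $GV$ if $x=x_i$. Averaging over $x$ gives an error of at most $3\lambda\zeta D/G+\eta\le\zeta D/G$.

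(d) Let $Z=V+\E_\pi[c_a]+\beta\KL(\pi\|\pref)$ and $q_i=c_i\,\pi(i\mid x_i)/G$. Then $\sum_iq_i\le Z$. Since
$\gap_{f_i}(\pi)=J(\pi_{f_i},f_i)-\E_\pi[f_i]+\beta\KL(\pi\|\pref)$,
part (c) and \eqref{eq:values} yield
\[
0.85Z-3q_i\le\gap_{f_i}(\pi)\le1.15Z .
\]
At most $11$ indices have $q_i>Z/12$. All others have $\gap_{f_i}(\pi)\ge0.6Z$, which gives both claims.
\end{proof}

\subsection{An idealized run}

Fix a learner and a rule for producing checkpoints, both depending on $r^\star$ only through the labels. In the \emph{idealized run}, every draw is replaced by the nominal answer and every label by the nominal winner. A comparison of an answer with itself has the same likelihood under all models. The run \emph{fails} and stops if it compares two distinct answers of the same slot; it may also be declared to fail for other reasons. On a prompt $x$, every nonzero nominal answer $j$ has $x_j=x$, so the nominal winner is defined until the run fails. The idealized run does not depend on $r^\star$.

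By Lemma~\ref{lem:ex}(b), as long as answer $i$ has not appeared in the data $\cD$ of this run,
\begin{equation}\label{eq:unseen}
\ell(f_i,\cD)\ge\max_j\ell(f_j,\cD)-T\eta .
\end{equation}

\begin{lemma}\label{lem:couple}
Suppose the idealized run fails with probability $O(1/T)$ and uses $O(T)$ distinct checkpoints. Then for some $r^\star\in\cF$, with probability $1-O(1/T)$, the true run has $\gap_{r^\star}(\pi_t)\ge D/(2G)$ for all $t\le T$.
\end{lemma}

\begin{proof}
Let $r^\star=f_{i^\star}$, with $i^\star$ uniform and independent of the idealized run. The probability that $f_{i^\star}$ is used in that run is $O(T/N)$. Give the two runs the same prompts and internal randomness, and couple their draws and labels. Until $f_{i^\star}$ is used or the run fails, Lemma~\ref{lem:ex}(a,b) shows that they separate with probability at most $3\eta$ per round. So they coincide with probability $1-O(1/T)$.

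By Lemma~\ref{lem:ex}(d), at most $11T$ indices $i$ have $\gap_{f_i}(\pi_t)<D/(2G)$ for some policy $\pi_t$ deployed in the idealized run. The index $i^\star$ is among them with probability at most $11T/N$. The claim thus holds on average over $i^\star$, and hence for some $i^\star$.
\end{proof}

\subsection{Completing the proof}

Suppose $r^{(t)}=f_i$. By Lemma~\ref{lem:ex}(a), $\E_{\pi^{(t)}}[f_j]$ is within $\eta\rmax$ of $f_j(x_i,i)/G$. For $j\ne i+1$, Lemma~\ref{lem:ex}(c) and \eqref{eq:inner} therefore give
\[
\gap_{f_{i+1}}(\pi^{(t)})-\gap_{f_j}(\pi^{(t)})\ge\frac{2D(\lambda-3\zeta)}G-\frac{2\zeta D}G-2\eta\rmax\ge\frac{\lambda D}G>T\eta .
\]
If answer $i+1$ has not yet appeared, \eqref{eq:unseen} and $\alpha_t\ge1$ make $f_{i+1}$ the unique maximizer in \eqref{eq:LY}. Since $N>T$, the idealized run moves through consecutive models, starting from $r^{(2)}$. Any $m\le GL$ consecutive indices have distinct slots, so it never fails. Lemma~\ref{lem:couple} applies, and $D/(2G)=\rmax/(8G)$.\qed

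\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Use Example~\ref{ex} with
\[
L=\min\Big\{T,\Big\lfloor\frac{\rmax}{1600\log T}\Big\rfloor\Big\},\qquad
G=\min\Big\{\Big\lceil\frac{m+12}L\Big\rceil,\ \Big\lceil100\sqrt{w/L}\,\log T\Big\rceil\Big\}.
\]
For large $T$ we have $G\le T$ and $GL\ge13$.

\paragraph{The optimizer.}
It maintains a \emph{pool} of $12$ models with distinct slots, and answers each call with a pool member that is a challenger. At the end of a round with prompt $x$, it retires every pool member $f_i$ with $x_i=x$. It replaces them one at a time by models never used before, choosing each slot to differ from those of the pool and of the learner's checkpoints. At most $12(T+1)$ models are used and each slot contains $T^2$, so this is possible whenever a slot is free.

If no slot is free, or no pool member is a challenger, the optimizer returns exact maximizers from then on, and the idealized run is declared to fail. The optimizer thus always obeys Definition~\ref{def:oracle}.

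\paragraph{A challenger is always available.}
In the idealized run, answer $i$ can appear only on prompt $x_i$, after which $f_i$ is no longer in the pool. So \eqref{eq:unseen} makes every pool member plausible whenever the optimizer is called. By Lemma~\ref{lem:ex}(d), one of the $12$ is a challenger, whatever the calibration policy.

Distinct models in the pool or in the learner's memory always have distinct slots, because new checkpoints come from the pool. Hence two distinct answers of one slot are never compared. The run can fail only by running out of slots.

\paragraph{A slot is free with high probability.}
When a replacement is chosen, at most $m+11$ slots are occupied. If $G$ equals the first term in its definition, then $GL\ge m+12$ and a slot is free.

Otherwise $G\ge100\sqrt{w/L}\log T$. Let $12Y_t$ be the number of models retired in round $t$, with $Y_t=0$ after a failure. Then $Y_t\in[0,1]$ has conditional mean at most $1/G$, so $e^{Y_t}$ has conditional mean at most $e^{2/G}$. By Markov's inequality and a union bound, with probability at least $1-1/T$, every sum of at most $w$ consecutive $Y_t$ is at most $2w/G+2\log T$. A held checkpoint outside the pool was retired in the last $w$ rounds. On this event the number of occupied slots is at most
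\[
11+\frac{24w}G+24\log T<100\sqrt{wL}\,\log T\le GL .
\]

\paragraph{Conclusion.}
Lemma~\ref{lem:couple} gives $\mathcal R(T)\ge\rmax T/(8G)$ with probability $1-O(1/T)$, and
\[
\frac1G\gtrsim\frac1{\log T}\min\Big\{1,\ \frac Lm+\sqrt{\frac Lw}\Big\}.
\]
If $L=T$, this minimum is $1$. Otherwise $L\gtrsim\rmax/\log T$. The stated bound follows in both cases.\qed

\section{Proof of auxiliary lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:mle}}

Fix $r$. For a sample of batch $i$, the square root of the likelihood ratio of $r$ to $r^\star$ has conditional mean $1-\mu_i(h_r)\le e^{-\mu_i(h_r)}$. Hence $e^{W_k(r)}$ is a supermartingale starting at $1$, where
\[
W_k(r)=\tfrac12\big[\ell(r,\cD^{(k)})-\ell(r^\star,\cD^{(k)})\big]+n\sum_{i=1}^k\mu_i(h_r).
\]
By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $W_k(r)\le\log(\mathcal N/\delta)$ for all $k<K$ and all $r$ in the net. Moving $r$ by $1/T$ moves $\Delta_r$ by at most $2/T$. The function $\log\sigma$ is $1$-Lipschitz, and $\mathsf H$ is $\frac14$-Lipschitz in each argument by Lemma~\ref{lem:hell}. So $W_k(r)$ moves by at most $2$, and $2W_k(r)\le B$ on all of $\cF$.\qed

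\subsection{Proof of Lemma~\ref{lem:reg}}

Put $b=110\xi$. Lemma~\ref{lem:hell}, with the intermediate point $\Delta^\star(z)$, gives $\sum_{i<k}\nu_i(\bar g_k)\le b$ for $k\in I$. Consider the indices $k\in I$ of one parity. Apply Lemma~\ref{lem:measure} to the measures $(\nu_k+\nu_{k+1})/2$ and the functions $g_k$, with budget $b/2$. Its hypothesis holds because earlier indices of the same parity involve only batches before $k$, each at most once. Adding the two parities,
\[
\sum_{k\in I}\min\{b,\varepsilon_k^2\}\le\frac4T+8db\log T\le9db\log T .
\]
The set $I'=\{k\in I:\varepsilon_k^2\le b\}$ has both required properties.\qed

\section{Proof of Propositions~\ref{prop:Gamma} and~\ref{prop:pen}}\label{app:props}

\subsection{Proof of Proposition~\ref{prop:Gamma}}

Omit $x$, and let $a^\star$ maximize $r$. Then
\[
e^{u_r(a)}=\Big(\frac{\pi_r(a^\star)}{\pref(a^\star)}\cdot\frac{\pref(a)}{\pi_r(a)}\Big)^\beta .
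\]
Under the first condition, the sum is at most $C^\beta\sum_a\pi_r(a)^{1-\beta}\pref(a)^\beta\le C^\beta$ by H\"older's inequality. Under the second, each $a$ has $e^{u_r(a)}<\tau$ or $e^{u_r(a)}\le(\kappa/\pi_r(a))^\beta$. It remains to use $\sum_a\pi_r(a)^{1-\beta}\le|\mathcal A|^\beta$.\qed

\subsection{Proof of Proposition~\ref{prop:pen}}

Use Section~\ref{sec:proof} with $n=1$ and $K=T$. We may assume $\rmax,d,\Gamma\le T$. Comparing $r^{(k)}$ with $r^\star$ in \eqref{eq:LY} and applying Lemma~\ref{lem:mle} gives
\begin{equation}\label{eq:pen}
\alpha\,\gap_{r^\star}(\pi^{(k-1)})+2\sum_{i<k}\mu_i(h_k)\le B+\alpha\gamma_k .
\end{equation}
With $\Sigma=\sum_{k=1}^T\gamma_k$, it follows that $\mathcal R(T)\le\Sigma+BT/\alpha+2\rmax$.

Let $I_s$ consist of the indices $k<T$ of tier $s$. Since $\alpha\gamma_k/B\le2\sqrt T$, there are $O(\log T)$ tiers. By \eqref{eq:pen}, $I_s$ is $\xi_s$-accurate with $\xi_s=2^sB$. Also $\sum_s|I_s|\xi_s\le2(BT+\alpha\Sigma)$. Let $I_s'$ be the subset from Lemma~\ref{lem:reg}. It satisfies \eqref{eq:replay} with $M=|I_s|$, so Lemmas~\ref{lem:reg} and~\ref{lem:upset} give
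\[
\sum_{k\in I_s'}\big(p_k+\sqrt\Gamma\,\varepsilon_k\big)\lesssim Q+\sqrt{Q\,\Gamma d\,|I_s|\,\xi_s\log T}.
\]
Only $O(d\log^2T)$ indices lie outside $\bigcup_sI_s'$. Lemma~\ref{lem:step} and the Cauchy--Schwarz inequality over tiers yield
\[
\Sigma\lesssim\rmax(\rmax+d)\log^2T+\sqrt{\rmax^3\Gamma d\,(BT+\alpha\Sigma)\log^3T}.
\]
Solving for $\Sigma$ gives $\Sigma\lesssim\big(\sqrt{\rmax^3\Gamma dBT}+\alpha\,\rmax^3\Gamma d\big)\log^3T$. The choice of $\alpha$ completes the proof.\qed

\section{Technical lemmas}

\begin{lemma}\label{lem:hell}
The function $\mathsf H$ is $\frac14$-Lipschitz in each argument. If $s$ lies in the closed interval between $y$ and $y'$, then
\[
e^{-|s|}\min\{1,(y-y')^2\}\le110\,\mathsf H(y,y').
\]
\end{lemma}

\begin{proof}
Write $\sigma(y)=\sin^2\vartheta(y)$ with $\vartheta(y)\in(0,\pi/2)$. Then $\mathsf H(y,y')=1-\cos(\vartheta(y)-\vartheta(y'))$, and
\[
\tfrac14e^{-|y|/2}\le\vartheta'(y)=\frac1{4\cosh(y/2)}\le\tfrac14 .
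\]
The upper bound proves the first claim. The interval between $y$ and $y'$ has a subinterval of length $\min\{1,|y-y'|\}$ containing $s$, on which $\vartheta'\ge\frac14e^{-(|s|+1)/2}$. Since $1-\cos t\ge0.4\,t^2$ for $|t|\le\pi/2$ and $40e<110$, the second claim follows.
\end{proof}

The last lemma adapts the binning argument of \citet{russo} to measures and truncated errors.

\begin{lemma}\label{lem:measure}
Let $\omega_1,\omega_2,\dots$ be at most $T$ measures on triples, each of mass at most $1$. Let $g_1,g_2,\ldots\in\{g_r:r\in\cF\}$ and $\bar g_k=\min\{1,g_k^2\}$. If $\sum_{i<k}\omega_i(\bar g_k)\le b$ for every $k$, then
\[
\sum_k\min\{b,\omega_k(\bar g_k)\}\le\frac1T+4db\log T .
\]
\end{lemma}

\begin{proof}
Scale down each $\omega_k$ with $\omega_k(\bar g_k)>b$ until equality holds. This preserves the hypothesis and the left side. Now $\sum_{i\le k}\omega_i(\bar g_k)\le2b$ for every $k$.

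Fix $\epsilon\in[1/T,1)$ and a positive integer $q$. For $k=1,2,\dots$ in order, append to a list $\lfloor q\,\omega_k(z)\rfloor$ copies of each $z$ with $|g_k(z)|>\epsilon$. Distribute the items, in order, among $\lfloor2qb/\epsilon^2\rfloor+1$ bins. When an item from $\omega_k$ arrives, the sum of $\bar g_k$ over all earlier items is at most $2qb$. So some bin has sum at most $\epsilon^2$; place the item there. As $\epsilon<1$, the truncation is inactive on the earlier items of that bin. Each bin therefore satisfies \eqref{eq:eluder} and has at most $d$ items.

Dividing the length of the list by $q$ and letting $q\to\infty$ gives $\sum_k\omega_k\{|g_k|>\epsilon\}\le2db/\epsilon^2$. Finally,
\[
\sum_k\omega_k(\bar g_k)=\int_0^1\sum_k\omega_k\{g_k^2>s\}\,\mathrm ds\le\frac T{T^2}+\int_{T^{-2}}^1\frac{2db}s\,\mathrm ds=\frac1T+4db\log T .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

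\bibitem[Ailon et~al.(2014)]{ailon}
N.~Ailon, Z.~Karnin and T.~Joachims. Reducing dueling bandits to cardinal bandits. \emph{ICML}, 2014.

\bibitem[Bradley and Terry(1952)]{bt}
R.~A. Bradley and M.~E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 39:324--345, 1952.

\bibitem[Cen et~al.(2025)]{cen}
S.~Cen et~al. Value-incentivized preference optimization: A unified approach to online and offline RLHF. \emph{ICLR}, 2025.

\bibitem[Chen et~al.(2025)]{chen}
M.~Chen, Y.~Chen, W.~Sun and X.~Zhang. Avoiding $\exp(R_{\max})$ scaling in RLHF through preference-based exploration. arXiv:2502.00666, 2025.

\bibitem[Christiano et~al.(2017)]{christiano}
P.~Christiano et~al. Deep reinforcement learning from human preferences. \emph{NeurIPS}, 2017.

\bibitem[Dong et~al.(2019)]{dong}
S.~Dong, T.~Ma and B.~Van~Roy. On the performance of Thompson sampling on logistic bandits. \emph{COLT}, 2019.

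\bibitem[Foster et~al.(2025)]{foster}
D.~J. Foster, Z.~Mhammedi and D.~Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. arXiv:2503.07453, 2025.

\bibitem[Kane et~al.(2017)]{kane}
D.~M. Kane, S.~Lovett, S.~Moran and J.~Zhang. Active classification with comparison queries. \emph{FOCS}, 2017.

\bibitem[Li and Yan(2025)]{liyan}
G.~Li and Y.~Yan. Towards efficient online exploration for reinforcement learning with human feedback. arXiv:2509.22633, 2025.

\bibitem[Ouyang et~al.(2022)]{ouyang}
L.~Ouyang et~al. Training language models to follow instructions with human feedback. \emph{NeurIPS}, 2022.

\bibitem[Rafailov et~al.(2023)]{dpo}
R.~Rafailov et~al. Direct preference optimization: Your language model is secretly a reward model. \emph{NeurIPS}, 2023.

\bibitem[Russo and Van~Roy(2013)]{russo}
D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.

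\bibitem[Wang et~al.(2026)]{wang}
Z.~Wang, H.~Hong and H.~Wang. When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564, 2026.

\bibitem[Xie et~al.(2024)]{xie}
T.~Xie, D.~J. Foster, A.~Krishnamurthy, C.~Rosset, A.~Awadallah and A.~Rakhlin. Exploratory preference optimization: Harnessing implicit $Q^\star$-approximation for sample-efficient RLHF. arXiv:2405.21046, 2024.

\bibitem[Xu et~al.(2024)]{xu}
W.~Xu, W.~Wang, Y.~Jiang, B.~Svetozarevic and C.~N. Jones. Principled preferential Bayesian optimization. \emph{ICML}, 2024.

\bibitem[Zhang et~al.(2026)]{sicdb}
C.~Zhang, X.~Li, Q.~Di, W.~Zhang and Q.~Gu. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011, 2026.

\bibitem[Zhang et~al.(2025)]{selm}
S.~Zhang et~al. Self-exploring language models: Active preference elicitation for online alignment. \emph{Transactions on Machine Learning Research}, 2025.

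\bibitem[Zhang(2006)]{tzhang}
T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34:2180--2210, 2006.

\bibitem[Zhao et~al.(2025)]{zhao}
H.~Zhao, C.~Ye, W.~Xiong, Q.~Gu and T.~Zhang. Logarithmic regret for online KL-regularized reinforcement learning. arXiv:2502.07460, 2025.

\end{thebibliography}

\end{document}
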